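# The Price of Changing Routes in Persistent Monitoring Missions

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unmanned aerial vehicle (UAV) that monitors targets of equal priority by repeating one walk must sometimes change to another. We ask how far the revisit time has to rise during the change when any intermediate sequence of visits is allowed. Travel times form a symmetric metric of diameter $D$, servicing takes no time, and $L$ is the larger revisit time of the two walks. An abrupt change can add almost $L$. We show that in the Euclidean plane a gradual change adds at most $8D$, however many targets there are. In $\mathbb R^d$ with fixed $d\ge3$, the worst-case addition is of order $D(L/D)^{(d-2)/(d-1)}$. In a general metric it is at most $L/2+5D$, and it can be a fixed fraction of $L$ even when $D/L\to0$ and both walks are optimal. The least revisit time of a change is PSPACE-hard to approximate within some constant factor above one, even when all travel times are 1 or 2.**

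***Index Terms*—Persistent monitoring, reconfiguration, route planning, traveling salesman problem, unmanned vehicles.**

## I. Introduction

A UAV on a persistent monitoring mission flies the same walk over $n$ targets again and again. The walk is judged by its revisit time, which is the longest that any target waits between two visits. Hari *et al.* [1] observed that a walk can be alternated with a shortcut of itself without harming the revisit time. They built optimal walks on this fact and suggested mixing such walks at random to make the UAV less predictable.

These walks all follow essentially one order of the targets. An operator may need a different order, for instance because an intruder has learned the present one. Suppose the old and the new walk both have revisit time at most $L$. If the UAV changes walks at the depot, a target that comes early in the old walk and late in the new one can wait almost $2L$. The UAV could instead alter its route a little on every lap. This suggests the following route transition problem (RTP).

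*Given two walks $A$ and $B$, find a sequence of visits that takes the UAV from repeating $A$ to repeating $B$ with the least revisit time.*

We call the excess of this least revisit time over $L$ the *price* of the change. Throughout, travel times form a symmetric metric with largest value $D$, and the service time is zero. Unlike [1], we do not prescribe the number of visits between services. The depot is one of the targets, so it is reached at least once per revisit time. The case of interest is $L\gg D$. For example, $n$ evenly spread targets in a square have $L/D$ of order $\sqrt n$.

Our results are the following.

1) *Structure:* The optimal value of the RTP is determined by walks with $n$ and $n+1$ visits. The price is the same in both directions (Theorem 1).
2) *Targets in the Euclidean plane:* The price is at most $8D$ (Theorem 2). Between two tours, a change lasting $O(mL)$ needs an excess of only $O(L/m)$ when $m\le(L/D)^{1/3}$, and this order is best possible (Theorem 3).
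3) *Targets in $\mathbb R^d$, for fixed $d\geq3$:* The price is $O(D(L/D)^{(d-2)/(d-1)})$, and pairs of optimal tours attain this order (Theorems 2 and 4). In three dimensions the order is $\sqrt{LD}$.
4) *General metrics:* A transition of price at most $L/2+5D$ can be found in polynomial time. A fixed fraction of $L$ can be unavoidable even when $D/L\to0$. The optimal revisit time is PSPACE-hard to approximate within some constant factor (Theorems 2, 4 and 5).

## II. Literature Review

For one vehicle and equal priorities, repeating an optimal traveling salesman (TSP) tour minimizes the revisit time [2]. The work in [1] determines the optimum for a prescribed number of visits and zero service time. Its Section IV-D asks whether flying different walks after successive services can *lower* the revisit time. We ask how much a prescribed change must *raise* it. Lemma 1(b) below extends [1, Lemma 2]. Lemma 2 considers the target that has waited longest, a device akin to the shrinking argument of [3].

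The closest earlier work that we know is that of Brázdil *et al.* [4] on adversarial patrolling. They define the security hole caused by replacing one strategy with another, and illustrate it by reversing a patrol on a triangle. They estimate such holes and reduce them by adapting the new strategy or randomizing the moment of the switch. Our price is the analogue of their hole for revisit times, minimized over all intermediate routes. We know of no earlier bound on it beyond the trivial bound $L$.

With unequal deadlines, deciding whether a feasible periodic route exists is PSPACE-complete [5]. With equal deadlines that question is the TSP and lies in NP, so the hardness proved here comes from the change of route alone. Theorem 1 turns the RTP into a reconfiguration problem in the sense of [6], related to the depth of local minima in simulated annealing [7]. Our reduction starts from the inapproximability of satisfiability reconfiguration [8]–[10].

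Several tools are classical. The upper bounds use Kotzig's transformations of Euler circuits [11], Christofides' parity correction [12], spanning tree exchanges as in [6], and patching along a cut as in [13]. The lower bounds adapt ladder gadgets from Hamiltonian cycle and TSP reductions [14], [15]. The additional task here is to control the length of every intermediate route.

## III. Terminology and Notation

There are $n\ge3$ targets, and $c(u,v)$ is the travel time between $u$ and $v$. For targets in $\mathbb R^d$, it is the Euclidean distance. For a multiset $H$ of edges, $c(H)$ is their total travel time, also called their cost. The length of an optimal TSP tour is $L^*$.

### A. Definitions

*Walk:* A walk is a list $W=(v_1,\dots,v_k)$ that contains every target. Its travel time $T(W)$ includes the return from $v_k$ to $v_1$. A *tour* is a walk with $k=n$. An entry may be repeated immediately; such a repetition takes no time and can be merged away.

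*Schedule:* A schedule is a two-sided infinite sequence in which every target recurs in both directions. Its revisit time is the supremum of the times between successive visits to a target. The revisit time $\mathcal R(W)$ of a walk is that of $\cdots WW\cdots$. For a tour, $\mathcal R(W)=T(W)$.

*Transition:* A transition from $A$ to $B$ is a schedule $\cdots AAXBB\cdots$, where $X$ is a finite list. Its *duration* is the time from the last visit before $X$ to the first visit after $X$. Let $\mathcal R^*(A,B)$ be the infimum of the revisit times of all transitions, and put
$$L=\max\{\mathcal R(A),\mathcal R(B)\},\qquad \mathcal P(A,B)=\mathcal R^*(A,B)-L .$$
Rotating $A$ or $B$ cyclically does not affect these values.

*Waypoint:* In $\mathbb R^d$, our constructions also route walks through other points of the convex hull of the targets. These waypoints need not be revisited, and they do not increase $D$. Erasing them increases no travel time or revisit time.

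Table I collects the bounds on the price.

**TABLE I. Price of a change of route**

| Travel times | Upper bound, all walks | Lower bound, some optimal tours |
|---|---|---|
| Euclidean plane | $8D$ | $D$ |
| $\mathbb R^d$, $d\ge3$ | $C_d\,D(L/D)^{\frac{d-2}{d-1}}$ | $\gamma_d\,D(L/D)^{\frac{d-2}{d-1}}$, with $L/D\to\infty$ |
| Any metric | $L/2+5D$ | $\gamma L$, with $L/D\to\infty$ |

## IV. Characterization of Optimal Transitions

Call two tours *$R$-adjacent* if both are subsequences of one walk with $n+1$ visits and travel time at most $R$. For a walk $W$, let $W^\circ$ be the tour that keeps the last visit to each target, and $W_\circ$ the tour that keeps the first.

*Theorem 1:* Let $R\ge L$. A transition from $A$ to $B$ with revisit time at most $R$ exists if and only if $A^\circ$ and $B^\circ$ are joined by a sequence of $R$-adjacent tours. In particular, $\mathcal R^*(A,B)$ is attained and equals $\mathcal R^*(B,A)$.

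The proof uses two lemmas. The first builds schedules from walks, and the second extracts tours from schedules.

*Lemma 1:*

a) If $\cdots AAXBB\cdots$ and $\cdots BBYCC\cdots$ have revisit time at most $R$, then so does $\cdots AAXBYCC\cdots$.

b) If a walk $W$ is a subsequence of a walk $W'$, then any schedule made of laps of $W$ and $W'$ has revisit time at most $T(W')$.

*Proof:* a) The middle lap $B$ cannot lie strictly between two successive visits to a target. So both visits lie in $\cdots AAXB$, or both lie in $BYCC\cdots$.

b) For each target, mark one position of $W'$ at which that target is retained in $W$. In $\cdots W'W'\cdots$, its marked visits are $T(W')$ apart. The given schedule arises by deleting unmarked visits, which lengthens no interval. ∎

*Lemma 2:* Let $(v_i)$ be a schedule with revisit time at most $R$. Let $\tau_i$ list the targets in the order of their last visits up to position $i$.

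a) The tours $\tau_i$ and $\tau_{i+1}$ are $R$-adjacent.

b) Following the schedule up to position $i$ and then repeating $\tau_i$ gives revisit time at most $R$.

*Proof:* Write $\tau_i=(u_1,\dots,u_n)$, and let $t_j$ be the time of the last visit to $u_j$. Between time $t_1$ and its next visit to $u_1$, the UAV visits $u_2,\dots,u_n,v_{i+1}$ in this order, where possibly $v_{i+1}=u_1$. Hence the walk $(u_1,\dots,u_n,v_{i+1})$ has travel time at most $R$. It contains both $\tau_i$ and $\tau_{i+1}$, which proves a).

The same interval shows that $t_n-t_1+c(u_n,u_1)\le R$. In the schedule of b), the UAV returns to $u_j$ by time
$$t_n+c(u_n,u_1)+(t_j-t_1)\le t_j+R .$$
All later gaps equal $T(\tau_i)\le R$. ∎

### A. Proof of Theorem 1

*Proof:* In a transition, $\tau_i=A^\circ$ at the end of a lap of $A$, and $\tau_i=B^\circ$ at the end of a lap of $B$. Lemma 2(a) gives the required sequence.

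For the converse, Lemma 2(b) and its time reversal give
$$\mathcal R^*(A,A^\circ)\le\mathcal R(A),\qquad \mathcal R^*(B_\circ,B)\le\mathcal R(B), \tag{1}$$
both with $X$ empty. By the first part of the proof, the second of these transitions joins $B_\circ$ to $B^\circ$ by $R$-adjacent tours. Adjacency is symmetric, so $A^\circ$ is joined to $B_\circ$. Lemma 1 turns this sequence into a transition from $A^\circ$ to $B_\circ$ and combines it with (1).

The infimum is attained because there are finitely many walks with $n+1$ visits. ∎

## V. Construction of Transitions

*Theorem 2:* Let $A$ and $B$ be any two walks.

a) In every metric, $\mathcal P(A,B)\le L^*/2+5D\le L/2+5D$. A transition meeting this bound can be computed in polynomial time.

b) If the targets lie in a strip of width $w$ in the plane, then $\mathcal P(A,B)\le6w+2D$. In particular, $\mathcal P(A,B)\le8D$ in the plane.

c) If the targets lie in $\mathbb R^d$ with $d\ge3$, then $\mathcal P(A,B)\le C_d\,D(L/D)^{(d-2)/(d-1)}$, where $C_d$ depends only on $d$.

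By (1) and Lemma 1(a), we may replace $A$ and $B$ by $A^\circ$ and $B_\circ$, whose travel times are at most $L$. We therefore assume in this section that $A$ and $B$ are tours.

### A. Chains of Route Graphs

A *route graph* is a connected multigraph with even degrees whose vertices include all targets. Its Euler circuits are walks. We say that $H'$ *extends* $H$ if $H\subseteq H'$, or if $H'$ arises from $H$ by replacing an edge $uv$ with two edges $ux$ and $xv$. A *$K$-chain* is a sequence of route graphs of cost at most $K$ in which, of any two consecutive graphs, one extends the other.

*Lemma 3:* If $W$ and $W'$ are Euler circuits of the first and last graphs of a $K$-chain, then $\mathcal R^*(W,W')\le K+2D$.

*Proof:* If $H'$ extends $H$, then some circuit of $H$ is a subsequence of a circuit of $H'$. To obtain the latter, either splice in the cycles of $H'-H$ or insert $x$. By Lemma 1, it remains to treat two circuits of a single graph $H$.

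Any two such circuits are related by reversals of closed subwalks (see [11]; Appendix A gives a proof). Consider the reversal of $(v,x_1,\dots,x_r,v)$. For $1\le j\le r$, let $U_j$ be the walk in which this part is replaced by
$$v,\ x_j,\dots,x_1,\ x_{j+1},\dots,x_r,\ v .$$
Then $U_1$ and $U_r$ are the circuits before and after the reversal. Both $U_j$ and $U_{j+1}$ are subsequences of the walk that uses
$$v,\ x_{j+1},x_j,\dots,x_1,\ x_{j+1},\dots,x_r,\ v .$$
Apart from $vx_{j+1}$ and $x_1x_{j+1}$, the steps of this walk are distinct edges of $H$. Its travel time is thus at most $c(H)+2D$, and Lemma 1 applies. ∎

We also need a well-known *rotation rule*. Any cyclic list of reals $g_1,\dots,g_m$ has a starting point from which all partial sums are at most $\max\{0,\sum_j g_j\}$. It suffices to start just after an index $i\in\{0,\dots,m\}$ that maximizes $g_1+\dots+g_i$.

*Lemma 4:* Let $S$ be a spanning tree of the targets, and let $S+J$ and $S+J'$ be route graphs on the targets with cost at most $K$. Then they are joined by a $(K+D)$-chain.

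*Proof:* The disjoint union of $J$ and $J'$ has even degrees, so it splits into cycles. To *toggle* one of its edges, remove it if it comes from $J$ and add it if it comes from $J'$. Toggle the cycles one at a time, starting with those that lower the cost. Between cycles, the cost is at most $K$.

Within a cycle $v_0,\dots,v_r=v_0$, toggle the edges in order. By the rotation rule, $v_0$ can be chosen so that the cost stays at most $K$. After $j$ toggles, $0<j<r$, only $v_0$ and $v_j$ have odd degree. Adding the chord $v_0v_j$ gives a route graph of cost at most $K+D$.

In the first and last steps, this graph is unchanged or changes by a doubled edge. Every other step either replaces $v_0v_j$ by $v_0v_{j+1}$ and $v_{j+1}v_j$, or replaces $v_0v_j$ and $v_jv_{j+1}$ by $v_0v_{j+1}$. Hence these graphs form a chain. ∎

### B. Sweeping One Tour Into Another

In Euclidean space we replace $A$ by $B$ region by region. Subdivide both tours at waypoints, and partition the edges of their disjoint union into blocks $E_1,\dots,E_m$, with $m\ge2$. For $0<j<m$, let $Z_j$ be the set of vertices touched both by $E_1+\dots+E_j$ and by $E_{j+1}+\dots+E_m$.

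*Lemma 5:* Suppose that $E_1$ and $E_m$ each touch a target, that every block costs at most $\varepsilon$, and that every $Z_j$ is contained in a tree $Q_j$ of cost at most $\lambda$. Then $\mathcal P(A,B)\le6\lambda+2\varepsilon+2D$.

*Proof:* The odd-degree vertices of $E_1+\dots+E_j$ lie in $Z_j$ and are even in number. So some $J_j\subseteq Q_j$ has exactly these odd-degree vertices. Let $P_j=2Q_j-J_j$, which uses every edge of $Q_j$ once or twice. Read indices modulo $m$, and let $Z_0$, $Q_0$ and $P_0$ be empty.

For a starting index $i$, let $G_t$ consist of the edges of $B$ in blocks $i+1,\dots,i+t$ and the edges of $A$ in all other blocks. Then $G_0=A$ and $G_m=B$. By the rotation rule, we can fix $i$ so that $c(G_t)\le L$ for $0\le t\le m$. Put
$$H_t=G_t+P_i+P_{i+t}.$$
Modulo 2, $G_t$ equals $A+E_{i+1}+\dots+E_{i+t}$. Hence $H_t$ has even degrees.

We next check that $H_t$ is connected and contains every target. Let $p\le q$ be the residues of $i$ and $i+t$ in $\{0,\dots,m-1\}$. If $q=0$, then $H_t$ is $A$ or $B$. Otherwise, cutting at $p$ and $q$ divides the blocks into two or three consecutive groups, with $E_1$ and $E_m$ in different groups. Within each group, $G_t$ consists of all the edges of one tour.

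1) Take an edge of $G_t$ and follow its tour. The tour visits every target, so it reaches a vertex touched by another group. Up to the first such vertex it stays in $G_t$, and that vertex lies in $Z_p\cup Z_q$. Thus every edge of $G_t$ is connected to $Q_p$ or $Q_q$.
2) A target outside $Z_p\cup Z_q$ has all its edges in one group, so it lies on an edge of $G_t$.
3) With two groups there is only one tree. With three groups, take the tour used in the middle group, and a stretch of it with the fewest edges that leads from a vertex touched by the first group to one touched by the third. All its edges lie in the middle group, so it connects $Z_p$ to $Z_q$.

Therefore $H_t$ is a route graph of cost at most $L+4\lambda$. The route graph
$$H_t+2Q_{i+t+1}+2(B\cap E_{i+t+1})$$
contains both $H_t$ and $H_{t+1}$, and costs at most $L+6\lambda+2\varepsilon$. Since $A\subseteq H_0$ and $B\subseteq H_m$, Lemma 3 completes the proof. ∎

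### C. Proof of Theorem 2

*Proof of a):* Let $S^*$ be a minimum spanning tree. For any other spanning tree $S$, the symmetric exchange property gives $e\in S\setminus S^*$ and $f\in S^*\setminus S$ such that $S-e+f$ and $S^*+e-f$ are both trees. Minimality of $S^*$ implies $c(f)\le c(e)$. So a Hamiltonian path in $A$ can be turned into one in $B$, by way of $S^*$, through single exchanges among trees of cost at most $L$.

Let $J(S)$ be a minimum perfect matching on the odd-degree vertices of $S$. Then $c(J(S))\le L^*/2$ [12]. For the first and last trees, $S+J(S)$ equals $A$ and $B$, respectively.

For consecutive trees $S$ and $S'=S-e+f$, the route graph
$$S+J(S)+2f=S'+\bigl(J(S)+e+f\bigr)$$
extends $S+J(S)$ and costs at most $L+L^*/2+2D$. Lemma 4 joins it to $S'+J(S')$. We obtain an $(L+L^*/2+3D)$-chain from $A$ to $B$, and Lemma 3 gives the bound.

The chain has polynomially many graphs, each with $O(n)$ edges. Appendix A uses at most two reversals per edge, so the whole construction takes polynomial time.

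*Proof of b):* Fix $\varepsilon>0$. Choose axes so that no two targets lie on a vertical line and their vertical extent is at most $w+\varepsilon$. Draw vertical lines strictly between the leftmost and rightmost targets, so that each slab contains length at most $\varepsilon$ of the two tours. Take the slabs, from left to right, as blocks.

Each $Z_j$ lies on one vertical line, hence on a path of length at most $w+\varepsilon$. Apply Lemma 5 and let $\varepsilon\to0$.

*Proof of c):* Enclose the targets in a cube of side $D$ and split it recursively. A box with longest side $\ell$ is cut perpendicular to that side, within its middle third. The tours have total length at most $2L$. By averaging, we can choose a cutting hyperplane that contains no target and meets the tours in at most $6L/\ell$ points. Subdivide the tours at those of these points that lie in the box.

Every $d$ levels, the longest side shrinks to at most $2/3$ of its value. Stop when all boxes have diameter at most $D/(2n)$. The nonempty leaves, in depth-first order, give blocks of cost at most $D$.

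A vertex of $Z_j$ lies in two leaves, one at or before the $j$th and one after it. It therefore lies on the cut of their lowest common ancestor, which is an ancestor of the $j$th leaf. So $Z_j$ consists of crossing points on the cuts along one root-to-leaf path.

By Few's bound [16], any $N$ points in a $(d-1)$-dimensional cube of side $\ell$ lie on a path of length $O(\ell N^{(d-2)/(d-1)})$. The crossing points on one cut thus lie on a path of length
$$O\bigl(\ell^{1/(d-1)}L^{(d-2)/(d-1)}\bigr).$$
Linking this path to the next one down costs at most $\sqrt d\,\ell$, which is within the same bound. Since $\ell$ decreases geometrically from $D$, the total is $O(D^{1/(d-1)}L^{(d-2)/(d-1)})$.

Finally, take two edges of the subdivided tour $A$ at a target, and move them into a new first block and a new last block. This adds at most three vertices to each $Z_j$, and at most $3D$ to each tree. Lemma 5 gives the result. ∎

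*Remark:* By Theorem 1, part b) is also a statement about the planar TSP. Any tour can be turned into an optimal one by relocating one city at a time, without ever exceeding its initial length by more than $8D$.

### D. Duration of a Transition

The transitions above may take many laps. In the plane, a bounded number of laps already removes most of the excess when $L/D$ is large.

*Theorem 3:* Let $m\geq1$ be an integer.

a) Any two tours in the plane have a transition with revisit time at most $K=L+2L/m+22m^2D$ and duration at most $10mK$. If $m\le(L/D)^{1/3}$, then $K\le L+24L/m$.

b) Let the targets form an $s\times s$ unit grid with $s$ even, let $A$ be an optimal tour, and let $B$ be its reverse. Every transition of duration at most $mL$ has revisit time at least $L+(L-2)/(8m)$.

*Proof:* a) Cut each tour into $m$ arcs of equal length. With no edge vertical, choose $m$ closed vertical slabs that each contain length at most $2L/m$ of the two tours.

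The part of an arc in a slab consists of subarcs. Their ends lie on the two bounding lines or are ends of the arc, so they are spanned by a tree of cost at most $5D$. Use each tree edge once or twice to make all degrees even. This gives a closed curve, called a *loop*, that covers the part and is longer than it by at most $10D$.

A list of arcs and loops that covers the targets defines a walk, with straight hops between the items. Start from the list of the arcs of $A$ and proceed in three phases.

1) For each arc of $A$, append its loops and then delete the arc.
2) For each slab, append the loops of $B$ in it and then delete the loops of $A$ in it. Treat first the slabs in which $B$ is shorter than $A$.
3) For each arc of $B$ in order, append the arc and then delete its loops.

These $6m$ operations give walks $W_0,\dots,W_{6m}$. In each of them, the arcs and parts have total length at most $L+2L/m$. There are at most $m^2+m\le2m^2$ items, and each adds at most $11D$ for its tree and its hop. Hence $T(W_j)\le K$.

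Of two consecutive walks, one is a subsequence of the other. Moreover, $A$ is a subsequence of $W_0$, and $B$ of $W_{6m-1}$. By Lemma 1, $X=W_0\cdots W_{6m-1}$ gives revisit time at most $K$. The duration is at most $6mK+(6m+1)D\le10mK$.

b) Here $L=n$. After immediate repetitions are merged, every step takes time at least 1. If the revisit time is $R$, successive visits to a target are therefore at most $\rho=\lfloor R\rfloor\ge n$ positions apart.

Let the last lap of $A$ start at position $0$ and the first lap of $B$ at position $N$, so that $N\le2mn$. The target at position $a\in\{0,\dots,n-1\}$ also occurs at position $N+n-1-a$. Let $k_a$ be the number of its gaps between these positions. Counting all visits gives $\sum_a k_a=N$. The integers
$$\sigma_a=k_a\rho-(N+n-1-2a)$$
are nonnegative and sum to $N(\rho-n)$.

Modulo $\rho$, $\sigma_a$ equals $2a$ plus a constant. Since $\rho\ge n$, no value occurs more than twice. Hence $N(\rho-n)\ge n(n-2)/4$, which gives the claim. ∎

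## VI. Lower Bounds and Complexity

*Theorem 4:*

a) For each $d\ge3$ there is $\gamma_d>0$ with the following property. There are target sets in $\mathbb R^d$, with $L/D$ arbitrarily large, that have optimal tours $A$ and $B$ with $\mathcal P(A,B)\ge\gamma_d\,D(L/D)^{(d-2)/(d-1)}$.

b) There are $\gamma>0$ and arbitrarily large instances with travel times in $\{1,2\}$ that have optimal tours $A$ and $B$ with $\mathcal P(A,B)\ge\gamma L$.

*Theorem 5:* For rational travel times, deciding whether $\mathcal R^*(A,B)\le R$ is PSPACE-complete. For some $\varepsilon>0$, approximating $\mathcal R^*(A,B)$ within a factor $1+\varepsilon$ is PSPACE-hard, even when all travel times are 1 or 2 and both walks are optimal tours.

Both theorems rest on one construction.

### A. Tours That Encode Assignments

Let $\Phi$ be a formula in conjunctive normal form in which each variable occurs at most $b$ times, and put $h=4b$. We build a graph $G_\Phi$ from pieces and wires.

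*Pieces:* Each variable has a cycle $a,u_1,\dots,u_h,z,v_h,\dots,v_1$. This cycle has two perfect matchings: $M^1$ contains $av_1$, and $M^0$ contains $au_1$. The $i$th occurrence of the variable is assigned a *base* edge $yy'$. The base is $u_{4i-3}u_{4i-2}\in M^1$ for a positive occurrence and $v_{4i-3}v_{4i-2}\in M^0$ for a negative one. For each occurrence, add two vertices $p,p'$ and the edges $yp$, $pp'$, $p'y'$. The cycle with these additions is the piece of the variable.

*Wires:* A wire is a path with at least one interior vertex, all of its interior vertices being new. Wires join

1) $u_i$ to $v_i$ in each piece, for $1\le i\le h$;
2) the vertex $z$ of each variable to the vertex $a$ of the next, in some cyclic order of the variables;
3) the vertex $p'$ of each occurrence in a clause to the vertex $p$ of the next occurrence in that clause, cyclically.

Every vertex of a piece is the end of exactly one wire. The wires of a clause and its edges $pp'$ form a cycle, the *ring* of the clause.

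A satisfying assignment $\alpha$ gives a Hamiltonian cycle $W_\alpha$ as follows. The matchings $M^{\alpha(x)}$ and the wires of the first two kinds form one cycle through all vertices outside the rings. In each clause, take the first true literal and replace its edges $yy'$ and $pp'$ by $yp$ and $y'p'$. This merges the ring into the cycle.

The vertices of $G_\Phi$ will be the targets. We say that travel times *realize $G_\Phi$ with margin $\delta>0$* if there are radii $r_v>0$ such that
$$c(u,v)=r_u+r_v \text{ on edges},\qquad c(u,v)\ge r_u+r_v+\delta \text{ on all other pairs}.$$
A tour that uses $f$ nonedges then has length at least $2\sum_v r_v+\delta f$. In particular, every $W_\alpha$ is optimal and has length $L=2\sum_v r_v$. Travel times of 1 on edges and 2 elsewhere form a metric that realizes $G_\Phi$ with margin 1.

Let $\nu(\alpha,\beta)$ be the least $\nu$ such that $\alpha$ can be changed into $\beta$, one variable at a time, with at most $\nu$ clauses violated at any moment.

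*Lemma 6:* In a realization with margin $\delta$, any two satisfying assignments obey
$$\mathcal P(W_\alpha,W_\beta)\ge\frac{\delta}{4b}\bigl(\nu(\alpha,\beta)-6b\bigr).$$

*Proof:* Decode an arbitrary tour by setting a variable to true exactly when the tour uses its edge $av_1$. The tour $W_\alpha$ decodes to $\alpha$. We claim that a tour with $f$ nonedges decodes to an assignment that violates at most $4bf$ clauses.

Call a variable *clean* if none of these nonedges has an end in its piece or in the interior of a wire attached to the piece. At most $4f$ variables are not clean. For a clean variable, the tour traverses all attached wires, because their interior vertices have degree two. It therefore uses a perfect matching of the piece.

For each occurrence, this matching contains either $pp'$ or both $yp$ and $y'p'$. Replacing each such pair by the base $yy'$ leaves a perfect matching on the variable's cycle, namely the one of the decoded value. So the tour uses $pp'$ for every false literal of a clean variable. If a violated clause had only clean variables, the tour would contain its whole ring. This is impossible, since the ring is not Hamiltonian. The claim follows.

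By Theorem 1, $W_\alpha$ and $W_\beta$ are joined by $(L+\mathcal P)$-adjacent tours, where $\mathcal P=\mathcal P(W_\alpha,W_\beta)$. Each of these tours has $f\le\mathcal P/\delta$. Adjacent tours differ in at most six edges, so their assignments differ in at most six variables. Flipping these one at a time violates at most $6b$ further clauses. Hence $\nu(\alpha,\beta)\le4b\mathcal P/\delta+6b$. ∎

### B. Proof of Theorem 4

*Proof:* Let $F$ be a graph with an even number of vertices. Let $\Phi_F$ have one variable per vertex and the clauses $x\vee\bar y$ and $\bar x\vee y$ for each edge $xy$. The constant assignments $\mathbf 0$ and $\mathbf 1$ satisfy $\Phi_F$. Any sequence of flips between them passes through an assignment with exactly half the variables true. So $\nu(\mathbf 0,\mathbf 1)$ is at least the bisection width of $F$, the least number of edges between two halves of its vertex set.

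For b), let $F$ be a 3-regular expander on $N$ vertices, whose bisection width is $\Omega(N)$ [17]. Give each wire one interior vertex, and use travel times 1 and 2. Then $L=n=O(N)$, and Lemma 6 gives a price of $\Omega(L)$.

For a), let $F$ be the grid $\{1,\dots,s\}^d$ with $s$ even, so that $b=4d$. Its bisection width is at least $s^{d-1}$. Indeed, route every ordered pair of vertices by correcting the coordinates in order. Each edge then carries at most $s^{d+1}/2$ pairs, whereas a bisection separates $s^{2d}/2$ pairs.

Appendix B realizes $G_{\Phi_F}$ in $\mathbb R^d$ with $L=\Theta(s^d)$, $D=\Theta(s)$, and a margin that depends only on $d$. Lemma 6 gives a price of $\Omega(s^{d-1})$. Finally, $D(L/D)^{(d-2)/(d-1)}=\Theta(s^{d-1})$. ∎

### C. Proof of Theorem 5

*Proof:* By Theorem 1, a nondeterministic algorithm can check that $R\ge L$ and then guess adjacent tours one at a time. Savitch's theorem places the problem in PSPACE.

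For hardness we use [8, Theorem 3.1], whose hypothesis was proved in [9] and [10]. It gives constants $b$ and $\eta>0$ for which the following is PSPACE-hard. The input is a 3-CNF formula with $M$ clauses and at most $b$ occurrences per variable, together with satisfying assignments $\alpha$ and $\beta$. The task is to distinguish $\nu(\alpha,\beta)=0$ from $\nu(\alpha,\beta)>\eta M$.

Discard unused variables. Build $G_\Phi$ with one interior vertex per wire and travel times 1 and 2, so that $L=n=\Theta(M)$. If $\nu>\eta M$, Lemma 6 gives $\mathcal R^*(W_\alpha,W_\beta)\ge n+\Omega(n)$.

If $\nu=0$, consider two consecutive satisfying assignments and their cycles $W$ and $W'$. These differ only in one piece and in the choices made for at most $b$ clauses. The route graph $W+2(W'\setminus W)$ extends both and costs $n+O(b)$. Lemma 3 gives $\mathcal R^*(W_\alpha,W_\beta)\le n+O(1)$.

The two cases differ by a constant factor once $M$ exceeds a constant. Smaller instances can be solved directly. ∎

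*Remark:* A short transition is a certificate that can be checked in polynomial time. Unless NP = PSPACE, no polynomial in $n$ therefore bounds the number of visits needed to come within a factor $1+\varepsilon$ of the optimum.

## VII. Representative Example With Four Targets

Place targets $1,2,3,4$ in order on the corners of a unit square. Let $A=(1,2,3,4)$ and $B=(1,4,3,2)$, so that $L=4$ and $D=\sqrt2$. If $B$ follows $A$ directly, target 2 waits 6 time units.

Now insert the single lap $X=(1,3,2,4)$. Target 2 has two gaps of $4+\sqrt2$, target 3 has one, and all other gaps are shorter.

This transition is optimal. By Theorem 1, some step must leave the cyclic order of $A$. That step inserts a visit between two other targets, which adds exactly $\sqrt2$ to the travel time. Hence $\mathcal P(A,B)=D$, and the constant 8 in Theorem 2(b) cannot be replaced by a number below 1.

## VIII. Conclusion

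With equal priorities, symmetric travel times and no service time, the worst-case price of changing a route is governed by the geometry of the targets. It is of order $D$ in the plane, $\sqrt{LD}$ in three dimensions, and $L$ in a general metric. In a fixed dimension, any change can therefore be made with a relative loss that vanishes as $L/D$ grows.

We have not determined the best constants. The planar constant lies between 1 and 8. In general metrics, the limiting ratio $\mathcal P/L$ as $D/L\to0$ is, in the worst case, positive and at most $1/2$. Transitions with a positive service time, or with a prescribed number of visits between services as in [1], also remain to be studied.

## Appendix A: Reversals Connect Euler Circuits

Let $W$ and $W'$ be Euler circuits of one multigraph, started at the same vertex. Suppose that their longest common initial trail $S$ ends at $v$, and that $W'$ continues along an edge $e$ from $v$ to $w$. We lengthen $S$ by at most two reversals in $W$.

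If $W$ later traverses $e$ from $w$ to $v$, reverse the closed subwalk that runs from the end of $S$ through $e$. Then $e$ follows $S$.

Otherwise $W=S\,C\,e\,Q$, where $C$ is a nonempty closed trail at $v$ and $Q$ is a possibly trivial trail starting at $w$. In $W'$, the edges of $C$ and $Q$ form a single trail from $w$. So $C$ and $Q$ share a vertex. Reverse the closed subwalk between an occurrence of this vertex in $C$ and one in $Q$. This preserves $S$ and reverses $e$, which leads to the first case.

## Appendix B: Realization of the Grid Formula in $\mathbb R^d$

We represent the vertices of $G_{\Phi_F}$ by closed balls, so that adjacent vertices have externally tangent balls and all other pairs have disjoint balls. The centers are the targets, and the radii are the numbers $r_v$.

1) *Pieces:* Give each variable a cubical cell of side $4h$, with the cells arranged like the grid $F$. Place its piece in a plane parallel to the first two axes, using the coordinates
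$$u_i=(i,1),\quad v_i=(i,-1),\quad a=(1,0),\quad z=(h,0).$$
Put each pair $p,p'$ next to its base, with second coordinate $2$ or $-2$. Balls of radius $1/2$ at these points touch exactly along the edges of the piece. Translate them to the middle of the cell. The wire of each ball will start at its highest point in the third coordinate.

2) *Doors:* Order the variables along a Hamiltonian cycle of $F$, which exists because $s$ is even. Every wire then stays in one cell or joins two cells with a common facet. At most five wires need any one facet: four from rings and one from the cyclic order. Fix five door points inside each facet, in the same positions on parallel facets, and assign distinct doors to these wires.

3) *Arcs:* In each cell, prescribed pairs of highest points and doors must be joined by disjoint simple polygonal arcs. Draw a short perpendicular stub at each such point, and then join the stubs one pair at a time. This is possible because the open cell minus the balls is connected, and removing finitely many segments does not disconnect a connected open set when $d\ge3$. Trim the corners so that all angles are at least $90^\circ$.

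4) *Wires:* Choose a small $\zeta>0$ and center a ball of radius $\zeta$ at each corner. Divide the rest of each segment into intervals of length at most $2\zeta$, and take these as diameters of balls. Consecutive balls are tangent, including at doors and at the balls of a piece.

   We check that there are no other contacts. This is clear along one segment. If balls of radii $r,r'\le\zeta$ lie on the two segments at a corner, their centers are at least $\sqrt{(\zeta+r)^2+(\zeta+r')^2}>r+r'$ apart. Along a perpendicular stub, only the first ball meets the facet or piece ball at which the stub starts, and it does so in one point. All remaining pairs lie near disjoint compact sets, so they are disjoint when $\zeta$ is small.

Only finitely many patterns of signs and pairings can occur in a cell, and their number is bounded in terms of $d$. Use one fixed drawing for each pattern. Pairs of balls in the same cell or in touching cells then occur in finitely many configurations, while balls in all other pairs of cells are at least $4h$ apart. The gaps between nonadjacent balls are therefore at least some $\delta>0$ that depends only on $d$.

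Each cell contributes $\Theta(1)$ to $\sum_v r_v$. Hence $L=\Theta(s^d)$ and $D=\Theta(s)$, as required.
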